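# Approximately Incentivizing Many Non-Myopic Agents under One-Step Delayed Sharing: A Quasi-Polynomial Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer sends private messages to $K$ non-myopic agents in a finite-horizon dynamic system. It wants prescribed strategies to be sequentially rational at every realization of the common information. Methods that track a promised payoff for each agent take time exponential in $K$. We avoid this cost when private information, messages and actions become public after one step.

For rewards in $[0,1]$, our algorithm either certifies infeasibility or returns a designer strategy that loses at most $\varepsilon$ per period against the exactly constrained optimum. Under this strategy, no deviation from any realization of the common information gains more than $\varepsilon$ per remaining period. The algorithm is a backward induction of linear programs and takes time $L^{O(\log(K+1)/\varepsilon^2)}$, where $L$ is the length of an explicit description of the system on its belief states. For fixed $\varepsilon$, the time is polynomial if all agents move simultaneously. It is quasi-polynomial for identical agents with bounded information, message and action sets, even when the system is described only by counts. Under the Exponential Time Hypothesis, the general exponent is optimal up to a power of $\log\log L$ for small fixed $\varepsilon$.

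## I. Introduction

Information design studies how selective disclosure can steer self-interested agents [3], [4]. In a dynamic system, the designer can also reward or punish an action through its later messages. Its decisions at different times are then linked through the incentives of every agent.

Sun and Nayyar [1] formulate this problem for agents with private information who are to follow prescribed strategies. Their incentive constraint is common information based sequential rationality (CISR), and they assume strategy-independent beliefs as in [5]. They give a backward induction with one linear program per realization of the common information; see also [2]. It is optimal for myopic agents. For non-myopic agents, their own example shows that it can earn $0$ when $110$ is feasible. The global problem is left unsolved in that case.

The classical remedy is to compute sets of continuation payoffs [6], which can be approximated by polytopes [7], [8]. This gives approximation schemes for one non-myopic agent [9], [10], with exact incentive compatibility in [10]. Two-player turn-taking games can be solved to much higher precision [11]. With $K$ agents, however, a grid of mesh $\varepsilon$ on the promised payoffs has about $(T/\varepsilon)^K$ points, where $T$ is the horizon. A similar exponent appears in the recent algorithm for normal-form correlated equilibria of Markov games [13], which concerns a different solution concept. Linear programs on the game tree [12] allow many agents but are exponential in $T$. For static problems, symmetry or congestion structure can remove the exponential dependence on $K$ [14], [15]. We know of no earlier approximation scheme for the dynamic problem that is subexponential in both $K$ and $T$.

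We give such a scheme under one-step delayed sharing, with a tolerance of $\varepsilon$ per period in both the objective and the incentives. The designer does not keep a promise for each agent. It keeps a small *committee*, which is a multiset of participants, together with a payoff cap for one agent. For each committee, it maximizes the members' average payoff plus a small entropy bonus. We prove the following results, where $L$ is the input length.

1. Committees of size $O(\log L/\varepsilon^2)$ suffice. The running time is $L^{O(\log(K+1)/\varepsilon^2)}$, and the strategy needs $O(\log^2L/\varepsilon^2)$ bits of memory. The time is also at most $L^{O(1)}(1/\varepsilon)^{O(K)}$, which is polynomial for fixed $\varepsilon$ when all agents move simultaneously (Theorem 1).
2. For identical agents with bounded information, message and action sets, the time is quasi-polynomial even if the input lists only counts of agents. This covers the congestion game of [1] with non-myopic drivers and public past messages (Theorem 2).
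3. Under the Exponential Time Hypothesis (ETH), the first exponent in item 1 is optimal up to a power of $\log\log L$ for small fixed $\varepsilon$, and the exponent $O(K)$ cannot be made $o(K)$. The $\log^2L$ memory bound is optimal unconditionally (Theorem 3).

Theorem 1 also allows agents whose information or actions are never revealed. Each such agent costs a factor polynomial in $T/\varepsilon$.

The main difficulty is that backward induction approximates the continuation payoffs $T$ times, and the errors normally add up. Lemma 1 gives a rounding that is approximate for each agent but loses *nothing* in the objective being propagated.

Several ingredients are borrowed. Welfare weights as a state variable come from recursive contracts [16], and small multisets in place of distributions are used in [17]. Lemma 1 uses the mutual-information bound on selection bias of Russo and Zou [18]. Linearizing products of probabilities and continuation values is standard; see [10]. Our first lower bound uses the square-root scaling of [19].

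*Notation:* Index $0$ is the designer and $1,\dots,K$ are the agents. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $|x|$ is the coordinate sum of a nonnegative vector. Entropy $H$ uses natural logarithms. We write $R_t=T-t+1$ for the number of remaining periods.

*Organization:* Section II states the problem. Section III proves the rounding lemma, and Section IV builds the algorithm on it. Section V gives the main theorems, and Section VI concludes. Longer proofs are in the appendices.

## II. Model and Problem Formulation

We use the model of [1] with $K$ agents. All variables take finitely many values. At time $t=1,\dots,T$, the state is $X_t$, the common information is $C_t$, and the private information is $P_t=(P^0_t,\dots,P^K_t)$.

The designer draws its *move* $D_t=(U^0_t,M^{1:K}_t)$ from $g^d_t(\cdot\mid P^0_t,C_t)$. Here $U^0_t$ is its own action and $M^j_t$ is a private message to agent $j$. Agent $j$ then takes the action $U^j_t=g^j_t(M^j_t,P^j_t,C_t)$. Participant $j$ receives $r^j_t(X_t,U^{0:K}_t)\in[0,1]$, and the common information becomes $C_{t+1}=(C_t,Z_{t+1})$. The designer wants the agents to use given strategies $h=(h^1,\dots,h^K)$. Obedience, $U^j_t=M^j_t$, is one example.

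**Assumption 1** (as in [1]). The variables $X_{t+1},P_{t+1},Z_{t+1}$ are fixed functions of $(X_t,P_t,D_t,U^{1:K}_t)$ and independent noise. The conditional law $\pi_t$ of $(X_t,P_t)$ given $C_t$ does not depend on the strategies.

**Assumption 2.** The increment $Z_{t+1}$ determines $(P^0_t,D_t)$.

Assumption 2 is additional to [1]. We write $(p^0_z,d_z)$ for the values determined by an increment $z$.

Agent $j$ is *monitored* if $Z_{t+1}$ also determines $(P^j_t,U^j_t)$ for every $t$. Let $I_0$ be the set of unmonitored agents and $K_0$ its size. *One-step delayed sharing* is the case $K_0=0$. It includes the first information structure in [1, Section II] and the Markov games of [2]. The second structure in [1], with private local states, satisfies both assumptions with $K_0\le K$ once past messages are public.

*Description of the system:* Each realization $c_t$ has a *belief state* $s\in\mathcal S_t$ that determines $\pi_t$ and $h_t(\cdot,\cdot,c_t)$. The belief state of $(c_t,z)$ is a function of $s$ and $z$, denoted $sz$. The set $\mathcal S_{T+1}$ is a singleton.

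If $h$ depends on $c_t$ only through $\pi_t$, one may take $s=\pi_t$ [5, Lemma 1]. With obedient strategies, one may take the current state in a Markov game, and the previous state and actions in the delayed sharing example of [1]. A realization is *possible* if it has positive probability under some strategy profile. We assume that every listed belief state belongs to a possible realization.

Fix $(t,s)$ and suppress them from the notation. Let $\pi(p)$ be the probability that $P_t=p$. An *outcome* is a triple $o=(p,d,u^{1:K})$ with $\pi(p)>0$. Given $c_t$ and $p$, the state is independent of the current messages and actions. Hence each outcome has an expected reward vector $r(o)\in[0,1]^{K+1}$ and an increment law $Q(z\mid o)$, neither of which depends on the strategies. Increments range over those with $Q(z\mid o)>0$ for some $o$.

The input consists of rational tables for $\pi,r,Q,h$ and $sz$ at every $(t,s)$, together with the law of the initial belief state. Let $L$ be its length in bits. Let $N\le L$ be the number of distinct vectors $r(o)$ in the input.

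*Value functions:* Let $g(d\mid p^0)$ be a rule for the current move, and let $x(z)$ be a continuation vector for each increment. Write $o(p,d)$ for the outcome in which all agents follow $h$. Define
$$
\Phi(g,x)=\sum_{p,d}\pi(p)\,g(d\mid p^0)\sum_z Q(z\mid o)\,[\,r(o)+x(z)\,],\qquad o=o(p,d). \tag{1}
$$
Now fix an agent $j$, a value $\xi$ of $(p^j,m^j)$, and an action $u$. Define $\Phi^j_{\xi,u}(g,x)$ as coordinate $j$ of (1) with two changes: the sum is restricted to pairs $(p,d)$ consistent with $\xi$, and agent $j$ plays $u$ in $o$. If $h(\xi)$ denotes her prescribed action, then $\Phi^j=\sum_\xi\Phi^j_{\xi,h(\xi)}$.

For a designer strategy $g^d$, set $W_{T+1}=0$ and $B_{T+1}=0$. With $g=g^d_t(\cdot\mid\cdot,c)$, let
$$
W_t(c)=\Phi\big(g,W_{t+1}(c,\cdot)\big),\qquad
B^j_t(c)=\sum_\xi\max_u\Phi^j_{\xi,u}\big(g,B_{t+1}(c,\cdot)\big). \tag{2}
$$
By Assumption 1, a deviation does not change the belief attached to $(c,z)$. Backward induction, as in [1, Lemma 1], therefore shows that $W_t(c)$ is the vector of rewards-to-go under $h$. Likewise, $B^j_t(c)$ is the largest reward-to-go that agent $j$ can obtain with any strategy when the others follow $h$.

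**Definition 1.** The profile $h$ satisfies *$\varepsilon$-CISR* under $g^d$ if
$$B^j_t(c)\le W^j_t(c)+\varepsilon R_t$$
for every agent $j$, every time $t$ and every possible realization $c$.

For $\varepsilon=0$, this is the non-myopic CISR of [1]. The definition bounds the total gain from deviating in any number of periods. It also applies at realizations that have probability zero under $(g^d,h)$.

**Problem 1.** Maximize $J^0(g^d)=\mathbb E[W^0_1(C_1)]$ over designer strategies under which $h$ satisfies CISR.

Let $J^*$ be the optimal value, with $J^*=-\infty$ if the problem is infeasible. An algorithm *$\varepsilon$-solves* Problem 1 if it does one of two things:

- it correctly reports infeasibility; or
- it returns a strategy $g^d$ under which $h$ satisfies $\varepsilon$-CISR, and a number $\hat J$ with $J^*-\varepsilon T\le\hat J\le J^0(g^d)$.

The feasibility problem of [1] is the case $r^0\equiv0$. Throughout, $1/\varepsilon\ge2$ is an integer and $\rho=\varepsilon/6$.

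*Controllers:* A *controller* has a finite memory. It draws $D_t$ using $t$, the belief state, $P^0_t$ and its memory. It then updates its memory, possibly at random, using $t$, the belief state and $Z_{t+1}$. By Assumption 2, the memory is conditionally independent of $(X_t,P_t)$ given $C_t$, and its conditional law does not depend on the agents' strategies. A controller therefore generates the same play as a designer strategy.

## III. Stable Families of Objectives

A *family* consists of:

- a polytope $\Omega$ and a linear map $A:\Omega\to[0,1]^{K+1}$;
- a point $e(o)\in\Omega$ with $Ae(o)=r(o)$ for every outcome;
- a finite set $\Lambda$ of probability vectors on $\{0,\dots,K\}$;
- for each $\lambda\in\Lambda$, a continuous concave function $F_\lambda$ on $\Omega$ with $F_\lambda(q)\ge\lambda\cdot Aq$.

A point $q\in\Omega$ will summarize future play, and $Aq$ will be its payoff per period.

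**Definition 2.** A family is *$\rho$-stable* if the following holds. Let $w\in[-1,1]^{K+1}$, and let points $q_\lambda\in\Omega$ satisfy $F_\lambda(q_\lambda)\ge\lambda\cdot w$ for all $\lambda\in\Lambda$. Then, for each $\lambda\in\Lambda$, some $q\in\operatorname{conv}\{q_{\lambda'}:\lambda'\in\Lambda\}$ satisfies
$$
F_\lambda(q)\ge\lambda\cdot w\qquad\text{and}\qquad Aq\ge w-\rho\mathbf 1. \tag{3}
$$

The first inequality in (3) has no error term. It is the one carried from period to period. The second is used only to check current incentives, so its error does not accumulate.

The constraints in (3) are concave in $q$. By the minimax theorem, it suffices to show that for every $\theta\in[0,1]$ and every probability vector $\nu$, some $q$ in the convex hull satisfies
$$
(1-\theta)\,[F_\lambda(q)-\lambda\cdot w]+\theta\,[\nu\cdot(Aq-w)+\rho]\ge0. \tag{4}
$$

*The committee family:* Let $a_1,\dots,a_{N'}\in[0,1]^{K+1}$ be vectors whose convex hull contains every $r(o)$. Let $\Omega$ be the probability simplex on $\{1,\dots,N'\}$, with $Aq=\sum_yq(y)a_y$. Put
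$$
\ell=\lceil\log_2(2N')\rceil,\qquad \tau=\frac{\rho}{2\ell},\qquad n=\frac{4\ell}{\rho^2}.
$$
A *committee* is a multiset of $n$ elements of $\{0,\dots,K\}$. Let $\Lambda$ be the set of empirical distributions of committees, and let
$$F_\lambda(q)=\lambda\cdot Aq+\tau H(q).$$

**Lemma 1.** The committee family is $\rho$-stable.

*Proof.* Fix $\lambda,\theta,\nu$, and let $j_1,\dots,j_n$ be the members of $\lambda$. Independently for each seat $l$, let $j'_l$ be a fresh draw from $\nu$ with probability $\theta$, and let $j'_l=j_l$ otherwise. The resulting random committee $\hat\lambda$ has mean $\bar\lambda=(1-\theta)\lambda+\theta\nu$. We show that $q=\mathbb E[q_{\hat\lambda}]$ satisfies (4).

Fix $a\in[0,1]^{K+1}$ and put $\zeta_l=a^{j'_l}-a^{j_l}$. These variables are independent, with $|\zeta_l|\le1$ and $\mathbb E\zeta_l^2\le\theta$. Moreover,
$$(\hat\lambda-\bar\lambda)\cdot a=\frac1n\sum_l(\zeta_l-\mathbb E\zeta_l).$$
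We have $1/(\tau n)=\rho/2\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$
\ln\mathbb E\exp\!\big((\hat\lambda-\bar\lambda)\cdot a/\tau\big)\le\frac{n\theta}{(\tau n)^2}=\frac{\theta\rho}{2\tau}. \tag{5}
$$

Given $\hat\lambda$, draw an index $Y$ from $q_{\hat\lambda}$. Its marginal law is $q$, so the mutual information is
$$I(\hat\lambda;Y)=H(q)-\mathbb EH(q_{\hat\lambda}).$$
The Gibbs variational inequality states that $\mathbb E_Pf\le \mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^f$. Apply it with $P$ the law of $\hat\lambda$ given $Y=y$, with $P_0$ its unconditional law, and with $f=(\hat\lambda-\bar\lambda)\cdot a_y/\tau$. Averaging over $y$ and using (5) gives
$$
\mathbb E[\hat\lambda\cdot Aq_{\hat\lambda}]-\bar\lambda\cdot Aq\le\tau H(q)-\tau\,\mathbb EH(q_{\hat\lambda})+\theta\rho/2.
$$
Therefore
$$
\bar\lambda\cdot w\le\mathbb EF_{\hat\lambda}(q_{\hat\lambda})\le\bar\lambda\cdot Aq+\tau H(q)+\theta\rho/2.
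$$
Finally, $\tau H(q)\le\rho/2$, so $\tau H(q)\le(1-\theta)\tau H(q)+\theta\rho/2$. Substituting this bound and the definition of $\bar\lambda$ gives (4). ∎

A plan chosen for a sampled committee may favor its members. The proof bounds this bias by a mutual information, and mixing the plans raises the entropy by exactly that amount.

## IV. Sequentially Maximizing Solutions for Committees

Fix a $\rho$-stable family. A *label* at time $t$ is a triple $\alpha=(i,v,\lambda)$. Here $i$ is an agent and $\lambda\in\Lambda$. The vector $v$ assigns to each $j\in I_0\cup\{i\}$ a cap $v^j\in[0,R_t]$ that is a multiple of $\rho$. One may think of $i$ as the last agent seen to deviate.

For each $(t,s)$, the algorithm retains a set $\mathcal A_t(s)$ of labels. With each retained label it stores a point $q_\alpha\in\Omega$ and a vector $b_\alpha\in\mathbb R^K$. The vector $b_\alpha$ will bound the agents' best-response values. The stored data depend on $(t,s)$, which we suppress.

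Suppose that time $t+1$ has been processed, and write $R=R_t$ and $R'=R_{t+1}$. The decisions at $(t,s)$ are a rule $g$ and, for each increment $z$, a distribution $\sigma(\cdot\mid z)$ on $\mathcal A_{t+1}(sz)$. They determine
$$
q^\sigma(z)=\sum_{\alpha'}\sigma(\alpha'\mid z)\,q_{\alpha'},\qquad b^\sigma(z)=\sum_{\alpha'}\sigma(\alpha'\mid z)\,b_{\alpha'},
$$
$$
q=\frac1R\sum_{p,d}\pi(p)\,g(d\mid p^0)\sum_zQ(z\mid o)\,[\,e(o)+R'q^\sigma(z)\,],\qquad o=o(p,d), \tag{6}
$$
$$
b^j=\sum_\xi\max_u\Phi^j_{\xi,u}(g,b^\sigma). \tag{7}
$$
Thus $q\in\Omega$ and $RAq=\Phi(g,R'Aq^\sigma)$.

For $\alpha=(i,v,\lambda)$, the problem $\mathbf{OP}_t(s,\alpha)$ is to maximize $F_\lambda(q)$ over $(g,\sigma)$ subject to
$$
b^j\le R\,(Aq)^j+5\rho R-2\rho\qquad(j=1,\dots,K), \tag{8}
$$
$$
b^j\le v^j+\rho R\qquad(j\in I_0\cup\{i\}). \tag{9}
$$

In both families used in this paper, $\Omega$ is a simplex or a cube. Also, $F_\lambda(q)-\lambda\cdot Aq$ is a sum over coordinates of $-x\ln x$ or of $x(1-x)$, with coefficients in $[0,1]$. The next lemma refers to families of this form.

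**Lemma 2.** One linear program decides whether $\mathbf{OP}_t(s,\alpha)$ is feasible. If it is, the program yields a feasible pair $(g_\alpha,\sigma_\alpha)$, with associated $(q,b)$, and a point $q_\alpha\in\Omega$ such that
$$
R\,\|Aq_\alpha-Aq\|_\infty\le\rho,\qquad R\,F_\lambda(q_\alpha)\ge R\cdot\mathrm{opt}-\rho, \tag{10}
$$
where $\mathrm{opt}$ is the optimal value. Let $b_\alpha$ be $b$ rounded up to multiples of $\rho$. If all stored data are produced in this way, every program has bit size polynomial in $L$, $1/\varepsilon$, $\dim\Omega$ and the number of labels.

*Proof.* Substitute $y(z,\alpha')=g(d_z\mid p^0_z)\,\sigma(\alpha'\mid z)$. The pairs $(g,y)$ that arise are exactly those in which $g$ is a rule, $y\ge0$, and
$$\sum_{\alpha'}y(z,\alpha')=g(d_z\mid p^0_z)\quad\text{for every }z.$$
By Assumption 2, $Q(z\mid o)>0$ implies $(p^0,d)=(p^0_z,d_z)$. Hence $q$ and each $\Phi^j_{\xi,u}(g,b^\sigma)$ are linear in $(g,y)$. Constraints (8) and (9) bound $b^j$ from above, so each maximum in (7) can be replaced by a variable that bounds its terms.

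Both $-x\ln x$ and $x(1-x)$ are concave and Hölder continuous on $[0,1]$. Replace each by a minimum of polynomially many rational affine functions, changing $F_\lambda$ by at most $\rho/(4T)$. The result is a linear program whose solution is within $\rho/(2T)$ of $\mathrm{opt}$.

Now round $q$ to a point $q_\alpha\in\Omega$ whose coordinates have a fixed, polynomially large denominator. Choose this denominator so that $Aq$ and $F_\lambda(q)$ change by at most $\rho/(2T)$. This gives (10). Only the rounded data $(q_\alpha,b_\alpha)$ enter the programs at earlier times, so bit lengths do not grow. ∎

Since $v^j+\rho R$ is a multiple of $\rho$, (8)–(10) imply
$$
b^j_\alpha\le R_t(Aq_\alpha)^j+5\rho R_t\quad(j=1,\dots,K),\qquad
b^j_\alpha\le v^j+\rho R_t\quad(j\in I_0\cup\{i\}). \tag{11}
$$

**Algorithm 1.**

1. At time $T+1$, retain every label, with $b_\alpha=0$ and with $q_\alpha$ a fixed vertex of $\Omega$.
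2. For $t=T,\dots,1$ and each $s\in\mathcal S_t$:
   - For every label $\alpha$, apply Lemma 2. If $\mathbf{OP}_t(s,\alpha)$ is feasible, add $\alpha$ to $\mathcal A_t(s)$ and store $(g_\alpha,\sigma_\alpha,q_\alpha,b_\alpha)$.
   - If $\mathcal A_t(s)$ is empty, report that Problem 1 is infeasible.
3. For each $s\in\mathcal S_1$, choose $\alpha(s)\in\mathcal A_1(s)$ maximizing $(Aq_\alpha)^0$. Return the stored data and
$$\hat J=T\,\mathbb E[(Aq_{\alpha(s)})^0]-\rho T,$$
where $s$ is the initial belief state.

The output defines a controller whose memory is a label. It starts at $\alpha(s)$, draws its move from $g_\alpha$, and draws its next label from $\sigma_\alpha(\cdot\mid z)$.

To write it as a designer strategy, let $\mu_1(\cdot\mid c_1)$ be the point mass at $\alpha(s)$. Define
$$
g^d_t(d\mid p^0,c)=\sum_\alpha\mu_t(\alpha\mid c)\,g_\alpha(d\mid p^0),\qquad
\mu_{t+1}(\alpha'\mid c,z)=\frac{\sum_\alpha\mu_t(\alpha\mid c)\,y_\alpha(z,\alpha')}{g^d_t(d_z\mid p^0_z,c)}, \tag{12}
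$$
where $y_\alpha$ corresponds to $(g_\alpha,\sigma_\alpha)$. If the denominator is zero, use any distribution on $\mathcal A_{t+1}(sz)$.

**Lemma 3.** Under the strategy (12), $h$ satisfies $\varepsilon$-CISR and $J^0(g^d)\ge\hat J$.

*Proof.* We show by backward induction that every possible $c$ satisfies
$$
B_t(c)\le\sum_\alpha\mu_t(\alpha\mid c)\,b_\alpha,\qquad
W_t(c)\ge R_t\sum_\alpha\mu_t(\alpha\mid c)\,Aq_\alpha-\rho R_t\mathbf 1. \tag{13}
$$
This is trivial at time $T+1$.

At time $t$, put $g=g^d_t(\cdot\mid\cdot,c)$ and $\sigma(\cdot\mid z)=\mu_{t+1}(\cdot\mid c,z)$. By (12), the corresponding pair $(g,y)$ is the $\mu_t$-average of the pairs $(g_\alpha,y_\alpha)$. The induction hypothesis and linearity in $(g,y)$ give
$$
\Phi^j_{\xi,u}(g,B_{t+1}(c,\cdot))\le\Phi^j_{\xi,u}(g,b^\sigma)=\sum_\alpha\mu_t(\alpha\mid c)\,\Phi^j_{\xi,u}(g_\alpha,b^{\sigma_\alpha}).
$$
Maximizing over $u$ and summing over $\xi$ proves the first inequality in (13). In the same way,
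$$
W_t(c)\ge\sum_\alpha\mu_t(\alpha\mid c)\,\Phi(g_\alpha,R'Aq^{\sigma_\alpha})-\rho R'\mathbf 1,
$$
and (10) gives the second.

Combining (11) and (13) yields $B^j_t(c)\le W^j_t(c)+6\rho R_t$, which is $\varepsilon$-CISR. Coordinate $0$ of (13) at $t=1$ gives $J^0(g^d)\ge\hat J$. ∎

**Lemma 4.** Suppose that $h$ satisfies CISR under some designer strategy, with value functions $W^*$. Let $c$ be a possible realization at time $t$, with belief state $s$. Let $\alpha=(i,v,\lambda)$ be a label with $v^j\ge W^{*j}_t(c)$ for all $j\in I_0\cup\{i\}$. Then $\alpha\in\mathcal A_t(s)$ and
$$R_tF_\lambda(q_\alpha)\ge\lambda\cdot W^*_t(c)-\rho R_t.$$
In particular, Algorithm 1 does not report infeasibility.

*Proof.* See Appendix A. ∎

## V. Global Near-Optimality and Computational Cost

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 with a committee family $\varepsilon$-solves Problem 1. Its running time is polynomial in $L$, $(T/\varepsilon)^{K_0+1}$ and
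$$
\Gamma=\min\Big\{(K+1)^{O(\log(2N)/\varepsilon^2)},\ (1/\varepsilon)^{O(K)}\Big\}.
$$
The returned controller has at most $K(7T/\varepsilon)^{K_0+1}\Gamma$ memory states. In particular, under one-step delayed sharing:

1. the time is $L^{O(\log(K+1)/\varepsilon^2)}$, and the memory is $O(\log^2L/\varepsilon^2)$ bits;
2. if there is a period in which every agent has at least two actions, the time is $L^{O(\log(1/\varepsilon))}$.

*Proof.* A report of infeasibility is correct by Lemma 4. Otherwise Lemma 3 applies, and it remains to bound $\hat J$ from below when Problem 1 is feasible.

Take any feasible strategy, with value functions $W^*$, and any possible $c_1$ with belief state $s$. Apply Lemma 4 to the labels with $i=1$ and all caps equal to $T$. Their stored points satisfy the hypothesis of Definition 2 with $w=W^*_1(c_1)/T-\rho\mathbf 1$. Some convex combination $q$ of them therefore has
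$$T(Aq)^0\ge W^{*0}_1(c_1)-2\rho T.$$
The same bound holds for $q_{\alpha(s)}$, by the choice of $\alpha(s)$. Averaging over $c_1$ and maximizing over feasible strategies gives $\hat J\ge J^*-3\rho T$.

There are at most $K(7T/\varepsilon)^{K_0+1}$ choices of $(i,v)$. We have two choices for the vectors $a_y$.

- Take the $N$ distinct reward vectors. Then there are at most $(K+1)^n$ committees, with $n=O(\log(2N)/\varepsilon^2)$.
- Take the $2^{K+1}$ vertices of the cube, with $e(o)$ the product distribution of mean $r(o)$. Then $n\le12K/\rho^2$, and the number of committees is
$$\binom{n+K}{K}\le\big(e(1+12/\rho^2)\big)^K.$$

We use the better choice, and Lemma 2 bounds the time. Statement 1 follows from $K,N,T\le L$. In statement 2, the tables have at least $2^K$ entries, so $(1/\varepsilon)^{O(K)}\le L^{O(\log(1/\varepsilon))}$. ∎

For two agents, as in [1], the time is polynomial in $L$ and $1/\varepsilon$ under Assumptions 1 and 2, whether or not the agents are monitored.

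### A. Identical Agents and the Congestion Example

For a large population, tables over joint actions are themselves too large. Call a system *symmetric* if it has the following properties.

- All agents have the same sets of private information, messages and actions, of size bounded by a constant. They also have the same prescribed strategy.
- The increment is $z=(o,s')$, where $s'$ is the next belief state. In particular, $K_0=0$.
- Permuting the agents in an outcome permutes their rewards. It leaves $\pi(p)$, $r^0(o)$ and the law of $s'$ unchanged.

The tables of such a system can be indexed by the number of agents having each triple $(p^j,m^j,u^j)$. An agent's reward is indexed by her own triple as well. Let $L_{\rm sym}\ge K$ be the length of this description.

**Theorem 2.** For symmetric systems satisfying Assumption 1, Problem 1 can be $\varepsilon$-solved in time
$$
L_{\rm sym}^{O(1)}\exp\!\big(O(\varepsilon^{-4}\log^3(K/\varepsilon))\big).
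$$
The strategy is returned as a controller, described up to permutations of the agents.

*Proof.* See Appendix B. ∎

The benchmark $J^*$ still ranges over all designer strategies, including those that treat each agent differently according to her history.

In the congestion example of [1], $K$ drivers choose between two routes, and only the designer sees the current condition of the risky route. Make past messages public and rescale the rewards to $[0,1]$. The system is then symmetric. Its belief state is the previous route condition, and $L_{\rm sym}$ is polynomial in $K$, $T$ and the bit length of the parameters. Theorem 2 thus applies to non-myopic drivers. It also applies when the route condition evolves according to the number of drivers who use the route.

### B. Lower Bounds

**Theorem 3.** The following statements hold for explicitly described systems with a public state, one-step delayed sharing and obedient prescribed strategies.

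1. Under ETH, there are constants $\varepsilon,c_0>0$ such that no algorithm $\varepsilon$-solves Problem 1 in time $L^{O(\log L/(\log\log L)^{c_0})}$.
2. Under ETH, no algorithm $\varepsilon$-solves Problem 1, with $\varepsilon$ part of the input, in time $f(K)(L/\varepsilon)^{o(K)}$ for a computable $f$. This holds even if every agent has two actions in every period.
3. For $\varepsilon=1/20$, there are arbitrarily large instances in which every controller that achieves $\varepsilon$-CISR and $J^0\ge J^*-\varepsilon T$ needs $\Omega(\log^2L)$ bits of memory.

*Proof.* See Appendix C. ∎

## VI. Discussion and Conclusion

### A. Relationship to Exact Sequential Rationality

For monitored agents, $\varepsilon$-CISR becomes exact CISR if small expected payments are allowed. Suppose that agent $j$ follows $h$ at information $\xi$, which has probability $\eta(\xi)>0$. Pay her
$$
\frac{\max_u\Phi^j_{\xi,u}(g,B_{t+1})-\Phi^j_{\xi,h(\xi)}(g,B_{t+1})}{\eta(\xi)}.
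$$
By backward induction in (2), following $h$ is then optimal and has value $B^j_t$. Her expected total payment from any realization onward is $B^j_t-W^j_t\le\varepsilon R_t$. Without payments, our guarantee is approximate, unlike the one-agent guarantee of [10].

### B. Conclusion

Under one-step delayed sharing, a backward induction of linear programs solves the designer's problem for non-myopic agents to accuracy $\varepsilon$ per period. For fixed $\varepsilon$, it takes quasi-polynomial time for any number of agents and any horizon. The programs are indexed by small committees, and an entropy bonus keeps rounding errors from accumulating.

Our bounds count the number of belief states, which can be large for some information structures. They are also exponential in the number of unmonitored agents. We do not know whether that dependence is necessary, and we make no claim for systems that violate Assumption 2.

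## Appendix A: Proof of Lemma 4

We use backward induction. The claim is trivial at time $T+1$. Assume that it holds at time $t+1$. Every belief state belongs to a possible realization, so all retained sets at that time are nonempty.

Let $g$ be the rule of the given feasible strategy at $c$. Put $w=W^*_t(c)$ and $w_+(z)=W^*_{t+1}(c,z)$. By (2), CISR implies
$$
\Phi^j_{\xi,u}(g,w_+)\le\Phi^j_{\xi,h(\xi)}(g,w_+)\qquad\text{for all }j,\xi,u. \tag{14}
$$
We construct $\sigma$ so that $(g,\sigma)$ is feasible for $\mathbf{OP}_t(s,\alpha)$ and has a large objective.

*Choice of continuations:* An increment $z$ *exposes* agent $j$ if she is monitored and the action recorded in $z$ differs from her prescribed action. Let $i(z)$ be the least exposed agent, or $i$ if no agent is exposed. For $j\in I_0\cup\{i(z)\}$, let $v^j(z)$ be $w^j_+(z)$ rounded up to a multiple of $\rho$.

By the induction hypothesis, the labels $(i(z),v(z),\lambda')$ lie in $\mathcal A_{t+1}(sz)$ for all $\lambda'\in\Lambda$. If $R'>0$, their stored points satisfy the hypothesis of Definition 2 with target $w_+(z)/R'-\rho\mathbf 1$. Hence some distribution $\sigma(\cdot\mid z)$ on these labels satisfies
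$$
R'F_\lambda(q^\sigma(z))\ge\lambda\cdot w_+(z)-\rho R', \tag{15}
$$
$$
x(z):=R'Aq^\sigma(z)\ge w_+(z)-2\rho R'\mathbf 1. \tag{16}
$$
If $R'=0$, any distribution on these labels satisfies (15) and (16). Averaging (11) gives
$$
b^{\sigma,j}(z)\le w^j_+(z)+\rho R\qquad(j\in I_0\cup\{i(z)\}), \tag{17}
$$
$$
b^{\sigma,j}(z)\le x^j(z)+5\rho R'\qquad(j=1,\dots,K). \tag{18}
$$

*Constraint (9):* Fix an agent $j$. Let $\eta(\xi)$ be the probability of her information $\xi$ under $g$, so that $\sum_\xi\eta(\xi)=1$.

Suppose that $j\in I_0\cup\{i\}$ or that $u\ne h(\xi)$. Then every increment $z$ with positive weight in $\Phi^j_{\xi,u}$ has $j\in I_0\cup\{i(z)\}$. There are three cases.

- If $j\in I_0$, this is immediate.
- If $j$ is monitored and $u\ne h(\xi)$, then $z$ exposes $j$ and nobody else. Thus $i(z)=j$.
- If $j=i$ and $u=h(\xi)$, then $z$ exposes nobody. Thus $i(z)=i$.

In each case, (17) and (14) give
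$$
\Phi^j_{\xi,u}(g,b^\sigma)\le\Phi^j_{\xi,h(\xi)}(g,w_+)+\eta(\xi)\,\rho R. \tag{19}
$$
For $j\in I_0\cup\{i\}$, this holds for all $u$. Maximizing over $u$ and summing over $\xi$ yields $b^j\le w^j+\rho R\le v^j+\rho R$.

*Constraint (8):* Let $j$ be any agent. If $u\ne h(\xi)$, then (19) and (16) give
$$\Phi^j_{\xi,u}(g,b^\sigma)\le\Phi^j_{\xi,h(\xi)}(g,x)+3\eta(\xi)\rho R.$$
If $u=h(\xi)$, then (18) gives
$$\Phi^j_{\xi,u}(g,b^\sigma)\le\Phi^j_{\xi,h(\xi)}(g,x)+5\eta(\xi)\rho R'.$$
Both $3\rho R$ and $5\rho R'$ are at most $5\rho R-2\rho$. Also, $\sum_\xi\Phi^j_{\xi,h(\xi)}(g,x)=R(Aq)^j$. Maximizing over $u$ and summing over $\xi$ proves (8). Thus $\alpha\in\mathcal A_t(s)$.

*Objective:* Equation (6) writes $q$ as a convex combination of the points $e(o)$ and $q^\sigma(z)$. We have $F_\lambda(e(o))\ge\lambda\cdot r(o)$. Concavity and (15) therefore give
$$RF_\lambda(q)\ge\lambda\cdot\Phi(g,w_+)-\rho R'=\lambda\cdot w-\rho R'.$$
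By (10), $RF_\lambda(q_\alpha)\ge\lambda\cdot w-\rho R$. ∎

## Appendix B: Proof of Theorem 2

We first construct a stable family with few weight vectors up to permutation. We then reduce the linear programs by symmetry.

*The family:* Let $\Omega=[0,1]^{K+1}$, let $A$ be the identity, and let $e(o)=r(o)$. Put
$$\varphi(x)=x+\rho x(1-x),\qquad F_\lambda(q)=\sum_j\lambda^j\varphi(q^j),\qquad\delta=\rho^2/8.$$
Let $\kappa$ be the least integer for which $M:=(1+\delta)^\kappa\ge1+6(K+1)/\rho$. Then $\kappa=O(\varepsilon^{-2}\log(K/\varepsilon))$.

Let $\mathcal G$ be the set of vectors $a$ whose coordinates are integer powers of $1+\delta$ and satisfy $\max_ja^j\le M\min_ja^j$. Let $\Lambda=\{a/|a|:a\in\mathcal G\}$. After scaling the least coordinate to $1$, each participant has an exponent in $\{0,\dots,\kappa\}$, which we call its *level*.

*Stability:* Assume the hypothesis of Definition 2, and write $q_a$ for $q_{a/|a|}$. With $\varphi$ applied coordinatewise, it says that
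$$a\cdot(\varphi(q_a)-w)\ge0\qquad\text{for all }a\in\mathcal G.$$
By compactness, it suffices to prove (4) for $\theta<1$. Let $\lambda=a/|a|$ and $\nu'=|a|\theta\nu/(1-\theta)$. We need a point $q$ in the convex hull with
$$
a\cdot(\varphi(q)-w)+\nu'\cdot(q-w+\rho\mathbf 1)\ge0. \tag{20}
$$
Put $\chi=\nu'+\frac{|\nu'|}{M-1}\mathbf 1$ and $\bar a=a+\chi$. The largest coordinate of $\chi$ is at most $M$ times its least coordinate. The same is therefore true of $\bar a$.

Draw a single uniform variable $V\in[0,1]$. For $x>0$, let $x_-$ be the largest power of $1+\delta$ not exceeding $x$. Round $x$ to $(1+\delta)x_-$ if $V<(x-x_-)/(\delta x_-)$, and to $x_-$ otherwise. Apply this rule to every coordinate of $\bar a$, obtaining $\hat a$.

For fixed $V$, the rule is monotone and commutes with multiplication by $M$. Hence $\hat a\in\mathcal G$. Moreover,
$$\mathbb E\hat a=\bar a,\qquad\hat a\ge a,\qquad|\hat a^j-\bar a^j|\le\delta\hat a^j.$$
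The first two relations give $\mathbb E|\hat a^j-\bar a^j|=2\,\mathbb E(\bar a^j-\hat a^j)^+\le2\chi^j$. With the third, we obtain
$$\mathbb E\big[(\hat a^j-\bar a^j)^2/\hat a^j\big]\le2\delta\chi^j.$$

Let $q=\mathbb Eq_{\hat a}$ and $\Delta^j=q^j_{\hat a}-q^j$. The function $\varphi$ is quadratic, $|\varphi'|\le2$, and $\mathbb E\Delta^j=0$. Expanding around $q^j$ and completing the square gives
$$
\begin{aligned}
\mathbb E[\hat a^j\varphi(q^j_{\hat a})]-\bar a^j\varphi(q^j)
&=\mathbb E\big[\varphi'(q^j)(\hat a^j-\bar a^j)\Delta^j-\rho\,\hat a^j(\Delta^j)^2\big]\\
&\le\mathbb E\frac{(\hat a^j-\bar a^j)^2}{\rho\,\hat a^j}\le\frac{\rho\chi^j}{4}.
\end{aligned}
$$
Sum over $j$, and use the hypothesis together with $\varphi(x)\le x+\rho/4$. This yields
$$
0\le\bar a\cdot(\varphi(q)-w)+\rho|\chi|/4\le a\cdot(\varphi(q)-w)+\chi\cdot\big(q-w+\tfrac\rho2\mathbf 1\big).
$$
Each coordinate of $q-w+\frac\rho2\mathbf 1$ is at most $3$. Replacing $\chi$ by $\nu'$ therefore lowers the right side by at most $3(K+1)|\nu'|/(M-1)\le\rho|\nu'|/2$. This proves (20).

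The correctness part of Theorem 1 used only stability and Lemma 2. It therefore applies to this family.

*Reduction by symmetry:* Permutations of the agents act on outcomes, labels and stored vectors. We maintain two properties. Each set $\mathcal A_t(s)$ is closed under permutations, and permuting a label permutes its stored data. Both hold at time $T+1$ if we take $q_\alpha=0$.

Up to permutation, a label $(i,v,\lambda)$ is determined by $v$, the levels of the designer and of agent $i$, and the number of agents at each level. There are at most $(7T/\varepsilon)(\kappa+1)^2(K+1)^{\kappa+1}$ such descriptions. We solve one program for each.

Fix a representative $\alpha$. The *class* of an agent in $\alpha$ records her level and whether she is $i$. The stabilizer of $\alpha$ consists of the permutations that preserve classes. Use the same piecewise linear approximation of $x(1-x)$ in every coordinate. The program of Lemma 2 is then invariant under the stabilizer. If it is feasible, averaging gives an invariant optimal solution. We may therefore keep one variable per orbit of variables and one constraint per orbit of constraints.

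The orbit of a variable $y(z,\alpha')$ is determined by:

- the values $p^0,u^0,s'$, the cap in $\alpha'$, and the designer's level in $\alpha'$;
- the number of agents with each combination of class in $\alpha$, triple $(p^j,m^j,u^j)$, and class in $\alpha'$.

There are $O(\kappa^2)$ such counts. The other variables and the constraints are indexed by parts of this information, together with at most one distinguished agent, a pair $(\xi,u)$, or an affine piece of the objective. The reduced program thus has size $(L_{\rm sym}/\varepsilon)^{O(1)}(K+1)^{O(\kappa^2)}$.

Its coefficients can be computed within the same bound. For a constraint that concerns agent $j$, treat $j$ as a class of her own. In any constraint, terms with the same counts have equal coefficients, and their number is a product of multinomial coefficients.

Coordinatewise rounding preserves invariance. The solution can therefore be transported unambiguously to every permutation of $\alpha$, which maintains both properties. The controller is run by drawing the relevant counts and then assigning agents uniformly at random subject to those counts.

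Finally, $(K+1)^{O(\kappa^2)}=\exp(O(\varepsilon^{-4}\log^3(K/\varepsilon)))$. ∎

## Appendix C: Proof of Theorem 3

*A common construction:* The agents are divided into groups $G_1,\dots,G_k$. Each group has a finite set of *options*. An option $a$ for group $G_l$ specifies outside rewards $\beta(a)\in[0,1]^{G_l}$ and weights $\omega(a)\ge0$ on $G_l$, with $|\omega(a)|\le1$. There is also a finite set of *tests*. Each test has a nonempty list of *responses*, and each response specifies a reward vector $x\in[0,1]^K$.

The horizon is $T=2(k+K+2)$. No rewards are paid in the first half, which proceeds as follows.

1. For $l=1,\dots,k$, the designer chooses an option $a_l$. The agents of $G_l$ then decide, one per period, whether to stay or quit. The state records $a_l$ only during these decisions.
2. If agent $j\in G_l$ quits, all later decisions are irrelevant. In each period of the second half she receives $\beta^j(a_l)$, and everyone else receives $0$.
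3. If nobody quits, there is an idle period in which the state records only that fact. A test is then drawn uniformly, and the designer chooses a response. In each period of the second half, the agents receive its vector $x$ and the designer receives $1$.

The state is public, and messages are action recommendations. The length $L$ is polynomial in the total size of the data above. Problem 1 is feasible, because the designer can work backward and recommend a best action to the one agent who moves.

Let $\mathcal E$ be the event that nobody quits, so that $J^0=\frac T2\mathbb P(\mathcal E)$. On $\mathcal E$, define the *shortfall*
$$
S=\frac1k\sum_{l=1}^k\omega(a_l)\cdot\big(\beta(a_l)-x|_{G_l}\big).
$$

**Claim A.** Suppose there are options $a_1,\dots,a_k$ and one response per test such that the average reward vector is at least $\beta(a_l)$ on each $G_l$. Then $J^*=T/2$.

The designer uses these options and responses and recommends staying. No agent gains by quitting. After a designer move that departs from this plan, complete the strategy by backward induction as above. This proves the claim.

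**Claim B.** If obedience satisfies $\varepsilon$-CISR, then $\mathbb E[S\,1_{\mathcal E}]\le2\varepsilon$.

Consider a realization $c$ at which nobody has quit and agent $j\in G_l$ moves. She can secure $\frac T2\beta^j(a_l)$ by quitting. Obedience gives her
$$\tfrac T2\,\mathbb E\big[\beta^j(a_l)1_{\{j\text{ quits}\}}+x^j1_{\mathcal E}\mid c\big].$$
The difference is at most $\varepsilon T$, and $1-1_{\{j\text{ quits}\}}\ge1_{\mathcal E}$. Hence
$$\mathbb E[(\beta^j(a_l)-x^j)1_{\mathcal E}\mid c]\le2\varepsilon.$$
Multiply by $\omega^j(a_l)$, which is determined by $c$. Taking expectations, summing over $j\in G_l$, and averaging over $l$ proves the claim.

Say that an instance has *gap* $\gamma\in(0,1]$ if the average of $S$ over tests is at least $\gamma$ for every choice of options and responses. The test is independent of the preceding play, so Claim B then gives $\gamma\,\mathbb P(\mathcal E)\le2\varepsilon$.

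Take $\varepsilon\le\gamma/8$. An $\varepsilon$-solution has $\hat J\le T/8$ on instances with gap $\gamma$. It has $\hat J\ge3T/8$ on instances covered by Claim A. It therefore distinguishes the two cases.

*Statement 1:* We use a standard consequence of sparsification [20], the quasi-linear PCP theorem [21], and degree reduction [22]. Under ETH, there are constants $d,\gamma_0,c_0>0$ with the following property. Consider 3-CNF formulas with $m$ clauses in which each variable occurs at most $d$ times. No algorithm running in time $2^{O(m/(\log m)^{c_0})}$ distinguishes satisfiable formulas from those in which every assignment violates at least $\gamma_0m$ clauses.

Let $k=\lceil\sqrt m\rceil$, and split the variables into $k$ blocks of size at most $3k$. Each clause shares a block with fewer than $9kd$ other clauses. Color the clauses greedily with $9kd$ colors, so that clauses of one color meet disjoint sets of blocks. Each color has at most $k$ clauses.

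Group $G_l$ has one agent and one option for each assignment of block $l$. Both $\beta(a)$ and $\omega(a)$ are the indicator vector of the agent corresponding to $a$.

The tests are the colors. A response assigns values to the variables in the clauses of that color and satisfies all those clauses. A response exists because these clauses have disjoint variables. It pays an agent $1$ if her block assignment agrees with it on their common variables, and $0$ otherwise. We have $L=2^{O(\sqrt m)}$.

A satisfying assignment meets the condition of Claim A. In the other case, the chosen options violate at least $\gamma_0m$ clauses. Each violated clause forces the response for its color to disagree with the option of one of its blocks. Within one color, these blocks are distinct. The instance therefore has gap
$$\frac{\gamma_0m}{9kd\cdot k}\ge\frac{\gamma_0}{36d},$$
which is a constant. The running time in statement 1 would be $2^{O(m/(\log m)^{c_0})}$, a contradiction.

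*Statement 2:* Under ETH, $k$-Clique on graphs with $n$ vertices has no algorithm running in time $f(k)n^{o(k)}$ [23]. Assume that the graph has an edge, and identify its vertices with $1/n,2/n,\dots,1$.

Each of the $k$ groups has two agents, and its options are the vertices. Put
$$\psi(a)=(a,1-a^2),\qquad\beta(a)=\tfrac2k\psi(a),\qquad\omega(a)=\tfrac13(2a,1).$$
Then
$$\omega(a)\cdot(\psi(a)-\psi(a'))=(a-a')^2/3.$$

The tests are the pairs $e=\{l,l'\}$ of groups. A response is an ordered pair of adjacent vertices $(a_{l,e},a_{l',e})$. It pays $\psi(a_{l,e})$ to $G_l$, pays $\psi(a_{l',e})$ to $G_{l'}$, and pays nothing to the other groups.

Each group belongs to a fraction $2/k$ of the tests. A clique therefore meets the condition of Claim A. In general, the average shortfall equals
$$
\frac1{k\binom k2}\sum_e\sum_{l\in e}\frac{(a_l-a_{l,e})^2}{3}.
$$
If there is no clique, some term is nonzero, so the instance has gap $1/(2k^3n^2)$.

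Here $K=2k$, and we take $\varepsilon=1/(16k^3n^2)$. Giving every agent an irrelevant binary action in her other periods affects neither claim, and it multiplies $L$ by $2^{O(k)}$. Thus $L/\varepsilon=2^{O(k)}n^{O(1)}$, and statement 2 follows.

*Statement 3:* Now let nature, in place of the designer, draw each option $a_l$ independently and uniformly from $\{0,1\}^k$. Each group has one agent per string. The vectors $\beta$ and $\omega$ are indicators, as in statement 1.

A test is a position $e\in\{1,\dots,k\}$, and a response is a string $y\in\{0,1\}^k$. It pays $1$ to the agent of $G_l$ with string $a$ if $a(e)=y_l$, and $0$ otherwise. We have $L=2^{O(k)}$. Recommending that everyone stay and answering $y_l=a_l(e)$ gives $J^*=T/2$, as in Claim A. The proof of Claim B is unchanged.

Consider a controller as in statement 3. It has $\mathbb P(\mathcal E)\ge9/10$, so Claim B gives $\mathbb E[S\mid\mathcal E]\le1/9$. Here $S$ is the fraction of indices $l$ with $y_l\ne a_l(e)$.

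Condition on $\mathcal E$. The $k^2$ option bits then have entropy at least $k^2-1$ bits. Starting from the controller's memory in the idle period, simulate its response to each test. This predicts the option bits with average error probability at most $1/9$.

By Fano's inequality and concavity of the binary entropy $h_2$, the entropy of the option bits given the memory is at most $k^2h_2(1/9)\le0.51k^2$ bits. The memory therefore needs at least $0.49k^2-1=\Omega(\log^2L)$ bits. ∎
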